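# Limits of approximation for source sink flows with batch capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cheapest way to ship $d=kC+r$ units between two nodes of a directed graph with $m$ arcs, when flow has a linear cost and capacity is sold in batches of size $C$. Chopra, Gilboa and Sastry gave an exact algorithm for fixed $k$ and a heuristic with ratio $(k+1)/k$. We examine what lies between the two. Optimizing $i$ of the $k$ batches exactly yields the ratio $\rho(k,i)=1+(k-i)/(k(k-i+1))$. Under the Strong Exponential Time Hypothesis (SETH), for $1\le i<k$ and $\gamma>0$, no smaller ratio can be guaranteed in time $O(m^{i+1-\gamma})$. This holds even on acyclic graphs with $r=1$ and $C$ a large constant. The ratio $\rho(k,i)$ is attained in time $O(m^{2i+1}\log m)$, and up to a factor $1+r/C$ in time $O(m^{i+1}\log m)$. Thus, under SETH, the best exponent of $m$ for a $(1+\varepsilon)$-approximation is $(\varepsilon^{-1/2}-1)^2+O(1)$ when $r/C$ is small enough in terms of $\varepsilon$. In general it lies between this value and about twice this value. We also show, unconditionally, that the extended formulation of Chopra, Gilboa and Sastry has integrality gap exactly $(k+2)/(k+1)$ for every $k\ge1$, even on planar acyclic graphs. The results carry over to the two-facility problem without flow costs.

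*Keywords:* network design; approximation scheme; fine-grained complexity; integrality gap

## 1. Introduction

This paper asks how much accuracy a given running time can buy in the one-facility one-commodity (OFOC) network design problem. The data are a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, terminals $s$ and $t$, an integer batch size $C$ and an integer demand $d$. Carrying $f$ units on arc $a$ costs $w_a\lceil f/C\rceil+p_af$, where $w_a,p_a\ge0$. We seek the cheapest flow of value $d$ from $s$ to $t$. When $C$ divides $d$ this is a shortest path problem, so we write $d=kC+r$ with $1\le r\le C-1$.

Magnanti and Mirchandani [11] solved the case $p=0$ by shortest paths. Chopra, Gilboa and Sastry [5] proved the general problem NP-hard. They solved it by a shortest path computation in a graph with $n^{2k+1}$ nodes, and showed that a heuristic using two shortest paths has ratio at most $(k+1)/k$. Choosing between these methods gives a $(1+\varepsilon)$-approximation in time roughly $m^{2/\varepsilon}$ [5, Remark 3.1]. They also gave an extended formulation whose LP-relaxation had an integer optimum in all their tests. Sastry [12] later found an exact algorithm with running time $O(n^33^n)$. We know of no earlier lower bound on the time needed to approximate OFOC for fixed $k$.

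We show that the trade-off between time and accuracy is governed by the numbers

$$\rho(k,i)=1+\frac{j}{(j+1)k},\qquad 0\le i\le k,\quad j=k-i,$$

which decrease from $\rho(k,0)=(k+2)/(k+1)$ to $\rho(k,k)=1$. Our main result is that, under SETH and for $1\le i<k$, beating $\rho(k,i)$ requires time $m^{i+1-o(1)}$. These thresholds are the right ones. Solving the problem for $i$ batches and sending the rest along a shortest path attains exactly the ratio $\rho(k,i)$. Up to a factor $1+r/C$, this can be done in time $O(m^{i+1}\log m)$.

Two consequences hold under SETH. First, no polynomial algorithm improves on the guarantee of the two-path heuristic by more than $O(k^{-3})$. Second, the exponent in the approximation scheme of [5] cannot be lowered by more than a factor $2+o(1)$ as $\varepsilon\to0$. For sufficiently small $r/C$ we determine the best exponent to within an additive 2. We do not close the factor of two for general $r/C$.

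Several tools come from earlier work. Letting the remainder travel backward on arcs paid for by full batches is the idea of the NP-hardness proof in [5]. Our reduction passes through a variant of the MaxCover problem. Karthik, Laekhanukit and Manurangsi [10] proved MaxCover hard to approximate, building on Abboud, Rubinstein and Williams [2] and a protocol of Aaronson and Wigderson [1]. We add an erasure code to their argument, so that the gap survives when some labels are ignored. The algorithm of Section 3.2 adapts the token game of Feldman and Ruhl [7], in the form used by Chitnis et al. [4] for $k$ paths from $s$ to $t$ and one path from $t$ to $s$. Chitnis et al. also exclude exact algorithms with exponent $o(k)$ for their problem, under the Exponential Time Hypothesis.

Section 2 proves the lower bound and Section 3 gives the algorithms. Section 4 treats the problem with two facilities. Section 5 determines the integrality gap of the extended formulations.

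We use standard facts about network flows [3]. A *$q$-flow* is a nonnegative flow of value $q$ from $s$ to $t$. Minima and positive parts of vectors are taken coordinatewise. We put $\alpha=r/C$ and let $Z_i$ be the optimal cost for demand $iC+r$. Running times count arithmetic operations on graphs without isolated nodes, and their constants may depend on the parameters that are held fixed. By the sparsification lemma [9], SETH [8] implies the following statement. For every $\gamma>0$ there are $\omega$ and $\kappa$ such that satisfiability of formulas with $N$ variables and at most $\kappa N$ clauses, each with at most $\omega$ literals, cannot be decided in time $O(2^{(1-\gamma)N})$.

## 2. OFOC is hard to approximate

**Theorem 2.1.** *Assume SETH. Let $1\le i<k$, $1\le\rho_0<\rho(k,i)$ and $\gamma>0$. For every sufficiently large constant $C$, no algorithm with running time $O(m^{i+1-\gamma})$ has approximation ratio $\rho_0$ on the acyclic instances of OFOC with batch size $C$ and demand $kC+1$.*

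The proof is completed in Section 2.3.

### 2.1. Solutions as pairs of flows

Define the arc costs of a full batch, of $r$ units, and of $C-r$ units:

$$c=w+Cp,\qquad \ell=w+rp,\qquad \bar\ell=w+(C-r)p.$$

They satisfy

$$\alpha c\le\ell\le c,\qquad(1-\alpha)c\le\bar\ell\le c.\tag{1}$$

For two flows $x$ and $z$, let

$$F(x,z)=c\cdot\min(x,z)+\ell\cdot(x-z)^++\bar\ell\cdot(z-x)^+.$$

The next lemma is a form of the path decomposition in [5, Proposition 3.2].

**Lemma 2.1.** *$Z_k$ is the minimum of $F(x,z)$ over integer $(k+1)$-flows $x$ and integer $k$-flows $z$. Each such pair gives a solution of cost at most $F(x,z)$.*

**Proof.** The flow $rx+(C-r)z$ has value $d$. On each arc it consists of $\min(x,z)$ loads of size $C$, $(x-z)^+$ loads of size $r$ and $(z-x)^+$ loads of size $C-r$. Paying for each load separately costs $F(x,z)$.

Conversely, let $f$ be an optimal flow. The flows lying between $\lfloor f/C\rfloor$ and $\lceil f/C\rceil$ and having value in $[k,k+1]$ form an integral polytope that contains $f/C$. Write $f/C$ as a convex combination of its integer points. Those of value $k+1$ have total weight $\alpha$. Hence $f$ is the expectation of $rx+(C-r)z$ for a random integer $(k+1)$-flow $x$ and a random integer $k$-flow $z$, both in this polytope.

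The cost on an arc is concave on every interval $[qC,(q+1)C]$ with $q$ an integer. By Jensen's inequality, some outcome $rx+(C-r)z$ costs no more than $f$. Its cost is exactly $F(x,z)$, because $|x_a-z_a|\le1$ on every arc. $\square$

A *gate network* is an acyclic instance with $r=1$ and three kinds of arcs:

- *tolls*, with $w=W$ and $p=0$;
- *gates*, with $w=p=0$;
- *links*, with $w=0$ and $p=1$.

We require that every $s$–$t$ path without links contains the same number $\Lambda$ of tolls. For a function $\pi$ on the nodes, the *rise* of the arc $(u,v)$ is $\pi(v)-\pi(u)$.

**Lemma 2.2.** *In a gate network, let $x$ be a $(k+1)$-flow and $z$ an integer $k$-flow, where $k\ge0$. If $z$ uses a link, then $F(x,z)\ge C-1$. Otherwise*

$$F(x,z)\ge W\bigl(k\Lambda+\pi(t)-\pi(s)\bigr)$$

*for every $\pi$ whose rise is at most 1 on tolls, at most 0 on gates and links, and at least 0 on all arcs used by $z$.*

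**Proof.** The first claim holds because $c_a,\bar\ell_a\ge C-1$ on a link. If $z$ uses no link, the tolls contribute $Wk\Lambda+W\sum_{\text{tolls}}(x_a-z_a)^+$ to $F$. Let $\Delta_a$ be the rise of $a$. Since $x-z$ has value 1,

$$\pi(t)-\pi(s)=\sum_a\Delta_a(x_a-z_a)\le\sum_{\text{tolls}}(x_a-z_a)^+.$$

For the inequality, note that $x_a<z_a$ implies that $z$ uses $a$, so that $\Delta_a\ge0$. $\square$

### 2.2. From labels to networks

Fix $1\le i<k$, and put $h=i+1$ and $j=k-i$. A *labeling instance* consists of

- disjoint classes of *labels* $X_1,\dots,X_k$;
- *tests* $\tau=1,\dots,T$, each with a set $S_\tau$ of *answers*;
- a relation specifying which labels are *compatible* with which answers.

Its *size* is $\bigl(\sum_\nu|X_\nu|\bigr)\max_\tau|S_\tau|$. A set of labels *passes* $\tau$ if some answer in $S_\tau$ is compatible with all of them. The instance is *positive* if some choice of one label from each class passes every test. It is *$\delta$-negative* if any $h$ labels from $h$ different classes pass at most $\delta T$ tests. For $h=k$, distinguishing these cases is the gap version of MaxCover.

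A label that is compatible with no answer to some test can be deleted, and an instance with an empty class is not positive. We therefore assume that neither situation occurs.

**Proposition 2.1.** *Let $1\le\rho_0<\rho(k,i)$ and $\eta=\rho(k,i)-\rho_0$. Put*

$$R=W=\lceil8/\eta\rceil,\qquad\delta=\eta/2^{k+2},\qquad\Lambda=T(R+1),\qquad Z=k\Lambda(W+2),$$

*and let $C>2Z+1$. A labeling instance can be turned into a gate network with demand $kC+1$, in time $O(kRT)$ times its size, such that $Z_k\le Z$ if the instance is positive and $Z_k>\rho_0Z$ if it is $\delta$-negative.*

**Proof.** *Construction.* Create a node $s(\tau,\xi)$ for every label $\xi$ and a node $O_\tau$, for $\tau=1,\dots,T+1$. Identify all these nodes with $s$ when $\tau=1$, and with $t$ when $\tau=T+1$.

For each test $\tau$ and each answer $\sigma\in S_\tau$ we build a *track*. It has *hubs* $o(0),\dots,o(kR)$, where $o(0)=O_\tau$, $o(kR)=O_{\tau+1}$, and the other hubs are new. For each label $\xi$ compatible with $\sigma$, the track has a *strand*. This is a path

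$$s(\tau,\xi),\ u_1,\ v_1,\ u_2,\ v_2,\ \dots,\ u_R,\ v_R,\ s(\tau+1,\xi)$$

with new inner nodes. The arcs $(u_\theta,v_\theta)$ are gates and the other $R+1$ arcs are tolls. If $\xi\in X_\nu$, we add for $\theta=1,\dots,R$ the two links

$$\bigl(o((\theta-1)k+\nu-1),\,v_\theta\bigr)\qquad\text{and}\qquad\bigl(u_\theta,\,o((\theta-1)k+\nu)\bigr).$$

Thus one can get from a hub to the next hub by crossing a gate of the appropriate class backward.

The graph is acyclic. To see this, list the tests in order, with $O_\tau$ and the nodes $s(\tau,\xi)$ just before test $\tau$. Within a test, list for $\theta=1,\dots,R$ the nodes $u_\theta$, then the new hubs numbered from $(\theta-1)k+1$ to $\theta k$, then the nodes $v_\theta$. An $s$–$t$ path without links keeps one label throughout and uses one strand per test. It therefore has $\Lambda$ tolls.

*Positive instances.* Choose $k$ labels, one per class, that pass all tests, and choose a common compatible answer for each test. Let $z$ be the sum of the $k$ corresponding paths. Walk through the hubs of the chosen tracks in order, crossing each gate of these paths backward. Adding this walk to $z$ gives a $(k+1)$-flow $x$. It uses the same tolls as $z$, no gates, and $2kRT$ links. Hence $F(x,z)=Wk\Lambda+2kRT\le Z$.

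*Negative instances.* Consider an integer pair $(x,z)$. If $z$ uses a link, then $F(x,z)>2Z>\rho_0Z$. Otherwise $z$ is a sum of $k$ paths, each with a label.

Call a test *open* if, in one of its tracks, $z$ uses strands from at least $h$ classes. In that case some $h$ of the $k$ paths have labels from different classes that together pass the test. So at most $\binom kh\delta T\le2^k\delta T$ tests are open. Call the other tests *closed*.

We define a function $\Pi$ on the nodes. Let $B_\tau$ be $jR$ times the number of closed tests before $\tau$. Give $O_\tau$ and all the nodes $s(\tau,\xi)$ the value $B_\tau$. If $\tau$ is open, give all nodes of its tracks the value $B_\tau$, so that all its arcs have rise 0.

Now consider a track of a closed test $\tau$. At least $k-h+1=j$ classes have no strand in this track that is used by $z$. Let $J$ be a set of exactly $j$ such classes, and let $\mu(\nu)=|J\cap\{1,\dots,\nu\}|$. Put

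$$\Pi\bigl(o((\theta-1)k+\nu)\bigr)=B_\tau+(\theta-1)j+\mu(\nu),\qquad1\le\theta\le R,\quad0\le\nu\le k.$$

This is consistent because $\mu(0)=0$ and $\mu(k)=j$. Give each $u_\theta$ and $v_\theta$ the value of the hub to which it is linked. Every link then has rise 0. On a strand of class $\nu$ the rises are as follows.

| Arc | Rise of $\Pi$ |
|---|---|
| gate | $-1$ if $\nu\in J$, and $0$ otherwise |
| first toll | $\mu(\nu)$ |
| toll $(v_\theta,u_{\theta+1})$ | $j+1$ if $\nu\in J$, and $j$ otherwise |
| last toll | $j-\mu(\nu-1)$ |

All tolls have rise between 0 and $j+1$, and $z$ uses no gate of negative rise. Lemma 2.2 applies to $\pi=\Pi/(j+1)$ and gives

$$\frac{F(x,z)}Z\ \ge\ \frac W{W+2}\left(1+(1-2^k\delta)\,\frac R{R+1}\cdot\frac j{(j+1)k}\right)\ \ge\ \rho(k,i)-\frac4W-2^k\delta-\frac1R\ >\ \rho_0.$$

The claim follows from Lemma 2.1. $\square$

### 2.3. From formulas to labels

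**Proposition 2.2.** *Fix $2\le h\le k$, integers $\omega,\kappa$, and $\delta,\beta\in(0,1)$. There is a constant $T$ with the following property. From a formula $\Phi$ with $N$ variables and at most $\kappa N$ clauses of at most $\omega$ literals, one can compute $O(2^{\beta N})$ labeling instances with $T$ tests. Each has size $O(2^{(1/h+\beta)N})$ and is computed in time $O(2^{(1/h+2\beta)N})$. If $\Phi$ is satisfiable, one of them is positive. Otherwise all are $\delta$-negative.*

**Proof.** We first encode assignments so that any $h$ labels determine the assignment. Take a field of order $2^b\ge k$, with distinct elements $\zeta_1,\dots,\zeta_k$. After adding $O(1)$ unused variables, split the variables into groups of $hb$. Read the values in a group as the coefficients of a polynomial of degree less than $h$. The *$\nu$th share* of an assignment lists the values of these polynomials at $\zeta_\nu$. It has $N/h$ bits. Let $X_\nu$ be a copy of $\{0,1\}^{N/h}$.

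Let $I$ be a set of $h$ classes. By interpolation, the tuples $(\xi_\nu)_{\nu\in I}$ of labels correspond bijectively to the assignments. Each variable is a function of $hb$ bits of the tuple. So each clause of $\Phi$ can be rewritten as at most $2^{\omega hb}$ clauses in these bits. We obtain a formula $\Phi_I$ with at most $M=2^{\omega hb}\kappa N$ clauses. A tuple satisfies $\Phi_I$ exactly when its assignment satisfies $\Phi$.

Next we apply the polynomial protocol of [1], as used in [2, 10], to every $\Phi_I$. Let $D$ be a constant to be chosen, and let $P$ be a prime with $hD/\delta\le P\le4hD/\delta$. Note that $P>D$. Place the clauses of $\Phi_I$ in $\lceil M/D^2\rceil$ arrays of $D\times D$ cells, leaving spare cells empty.

Consider a row $g$ of one of these arrays and a label $\xi\in X_\nu$ with $\nu\in I$. Define a polynomial $U_g^\xi$ over $\mathbb F_P$, of degree less than $D$, by its values at $e=1,\dots,D$. The value is 1 if cell $e$ of row $g$ holds a clause in which $\xi$ makes no literal true, and 0 otherwise. For a tuple $(\xi_\nu)_{\nu\in I}$ and an array $Y$ of $\Phi_I$, let

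$$Q_Y=\sum_{g\text{ a row of }Y}\ \prod_{\nu\in I}U_g^{\xi_\nu}.$$

This polynomial has degree less than $hD$. Its value at $e$ is the number of violated clauses in column $e$ of $Y$, and that number is less than $P$. So the tuple satisfies $\Phi_I$ exactly when all its polynomials $Q_Y$ vanish on $1,\dots,D$.

We create one labeling instance for each family $(Q_Y^*)$ of polynomials of degree less than $hD$ that vanish on $1,\dots,D$. Here $Y$ ranges over the arrays of all the formulas $\Phi_I$. The tests are the elements $\tau\in\mathbb F_P$, so $T=P$. An answer to $\tau$ specifies an element $\sigma_{g,\nu}\in\mathbb F_P$ for every $I$, every row $g$ belonging to $\Phi_I$ and every $\nu\in I$. It must satisfy

$$\sum_{g\text{ a row of }Y}\ \prod_{\nu\in I}\sigma_{g,\nu}=Q_Y^*(\tau)$$

for every $I$ and every array $Y$ of $\Phi_I$. A label $\xi\in X_\nu$ is compatible with this answer if $\sigma_{g,\nu}=U_g^\xi(\tau)$ whenever $\sigma_{g,\nu}$ is defined.

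The number of instances and the number of answers to a test are both at most $P^{2^kh(M/D+D)}$. We have $M=O(N)$, and $(\log P)/D\to0$ as $D\to\infty$. A large constant $D$ therefore makes both numbers $O(2^{\beta N})$. The bounds on size and time follow by enumeration.

Suppose $\Phi$ is satisfiable. Take the $k$ shares of a satisfying assignment as labels, and take $Q_Y^*=Q_Y$ for all $Y$. In this instance the shares pass every test.

Suppose $\Phi$ is unsatisfiable. Take any of the instances and any $h$ labels from different classes, and let $I$ be the set of these classes. The labels violate $\Phi_I$, so $Q_Y\ne Q_Y^*$ for some array $Y$ of $\Phi_I$. They can pass $\tau$ only if $Q_Y(\tau)=Q_Y^*(\tau)$. This happens for fewer than $hD\le\delta T$ tests. $\square$

**Proof of Theorem 2.1.** We may assume that $\gamma<1$ and that $\rho_0$ is rational. Put $h=i+1$ and $\beta=\gamma/(2h(2h+1))$. By SETH, choose $\omega$ and $\kappa$ for which time $O(2^{(1-\gamma/(2h))N})$ does not suffice. Take $\delta$ from Proposition 2.1 and $T$ from Proposition 2.2. Then $Z$ is a constant, and we let $C$ be any constant greater than $2Z+1$.

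Suppose the algorithm exists. Apply Propositions 2.2 and 2.1 to a formula, and run the algorithm on every resulting network. The formula is satisfiable exactly when some run returns a cost of at most $\rho_0Z$. The total time is

$$O\bigl(2^{\beta N}\,2^{(1/h+2\beta)(h-\gamma)N}\bigr)=O\bigl(2^{(1-\gamma/(2h))N}\bigr),$$

which is a contradiction. $\square$

In particular, let an algorithm run in time $O(m^i)$, where $i\ge1$ is an integer. Under SETH, for every $k>i$, its worst-case ratio on instances with $k$ batches is at least

$$\rho(k,i)=\frac{k+2}{k+1}-\frac{i}{k(k+1)(k-i+1)}.$$

A weaker hypothesis is enough to exclude approximation schemes whose exponent does not depend on $\varepsilon$.

**Proposition 2.3.** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, OFOC has no $(1+\varepsilon)$-approximation scheme whose running time is a computable function of $\varepsilon$ times a fixed polynomial in the input size.*

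**Proof.** We use the reduction in [10, Section 2.1]. Deciding whether a graph with $N$ vertices has a clique of size $q\ge3$ is W[1]-hard [6]. Let $k=h=\binom q2$ and $\rho_0=1+1/(3k)$, so that $\rho_0<\rho(k,k-1)$. Take $\delta$ from Proposition 2.1, and a prime $P$ between $\lceil\log_2N\rceil/\delta$ and four times that number.

Represent the vertices by distinct polynomials over $\mathbb F_P$ with $0$–$1$ coefficients and degree less than $\lceil\log_2N\rceil$. There is one class for each pair $1\le\nu<\nu'\le q$, and its labels are the ordered pairs $(u,v)$ of adjacent vertices. The tests are the elements $\tau\in\mathbb F_P$ and the answers are the vectors $\sigma\in\mathbb F_P^q$. The label $(u,v)$ is compatible with $\sigma$ if $\sigma_\nu=u(\tau)$ and $\sigma_{\nu'}=v(\tau)$.

A clique makes the instance positive. If there is no clique, any choice of one label per class assigns two different vertices to some position $\nu$. It then passes at most $\lceil\log_2N\rceil\le\delta P$ tests. The size of the instance is at most $kN^2P^q$, which is bounded by a computable function of $q$ times $N^3$. By Proposition 2.1, running the scheme with $\varepsilon=1/(3k)$ decides the clique problem in fixed-parameter time. $\square$

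## 3. Attaining the thresholds

### 3.1. Optimizing some of the batches

Let $L$ be the length of a shortest $s$–$t$ path under the costs $c$. For $0\le i\le k$ and $j=k-i$, the heuristic $H_i$ has two steps.

1. Find an optimal solution for demand $iC+r$.
2. Add $j$ full batches along a path of $c$-length $L$.

Its cost is $Z_i+jL$. The heuristic of [5, Section 3.3] is $H_0$.

**Theorem 3.1.** *For $k\ge1$ and $0\le i\le k$,*

$$Z_i+jL\ \le\ Z_k+\frac j{j+1}L\ \le\ \rho(k,i)\,Z_k.$$

**Proof.** Write

$$F(x,z)=\alpha\,c\cdot x+(1-\alpha)\,c\cdot z+E(x,z),\tag{2}$$

where

$$E(x,z)=(\ell-\alpha c)\cdot(x-z)^++(\bar\ell-(1-\alpha)c)\cdot(z-x)^+.$$

By (1), both coefficient vectors in $E$ are nonnegative, and the first is at most $(1-\alpha)c$. Every $q$-flow has $c$-cost at least $qL$, so $Z_k\ge kL$. This proves the second inequality of the theorem.

Let $(x,z)$ be an optimal integer pair. Routing everything on one shortest path shows that $Z_k\le(k+1)L$. Hence (2) gives $Z_k\ge\alpha Z_k+(1-\alpha)\,c\cdot z$, that is,

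$$c\cdot z\le Z_k.\tag{3}$$

Split $z=z'+z''$ into an integer $i$-flow $z'$ and an integer $j$-flow $z''$. By (3), $c\cdot z'\le Z_k-jL$. Define

$$x'=\frac{x+jz'}{j+1}.$$

This flow has value $(k+1+ji)/(j+1)=i+1$. Since $x'-z'=(x-z')/(j+1)$,

$$(j+1)E(x',z')=E(x,z')\le E(x,z)+(1-\alpha)\,c\cdot z''.$$

Substituting in (2), we get

$$(j+1)F(x',z')\le F(x,z)+j\,c\cdot z'\le(j+1)Z_k-j^2L.$$

The flow $x'$ may be fractional. However, $F(\cdot,z')$ is separable and piecewise linear. On arc $a$ it has the integer breakpoint $z'_a$ and the slopes $c_a-\bar\ell_a\le\ell_a$, so it is convex. Its minimum over $(i+1)$-flows is therefore attained by an integer flow. By Lemma 2.1, $Z_i\le Z_k-j^2L/(j+1)$. Adding $jL$ gives the first inequality. $\square$

For $i=0$ this sharpens the bound $(k+1)/k$ of [5] to $(k+2)/(k+1)$. Remark 5.1 shows that the ratio $\rho(k,i)$ is tight for every $i$.

### 3.2. A faster algorithm for small remainders

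The exact algorithm of [5, Theorem 3.1] finds a shortest path in a graph with $n^{2k+1}$ nodes and at most $(m+n)^{2k+1}$ arcs. It takes time $O(m^{2k+1}\log m)$. At a small loss in accuracy, $k+1$ coordinates are enough.

**Proposition 3.1.** *For fixed $k\ge1$, a solution of cost at most $(1+\alpha)Z_k$ can be found in time $O(m^{k+1}\log m)$. If $\bar\ell=c$, the solution is optimal.*

**Proof.** Place one *small* marker and $k$ *large* markers on $s$. They are to be brought to $t$ by moves of three kinds.

1. The small marker crosses an arc $a$, at cost $\ell_a$.
2. A large marker crosses an arc $a$, at cost $c_a$.
3. A large marker at $v$ and the small marker at $u$ exchange places, at the cost of a shortest $v$–$u$ path under $c$.

There are $n^{k+1}$ positions and $O(n^k(m+n))$ moves. A cheapest sequence of moves can therefore be found within the stated time.

Given a sequence of moves, let $z$ be the sum of the walks of the large markers, where an exchange contributes its shortest path. Let $x$ count the arc crossings in moves of the first two kinds. An exchange does not alter the multiset of occupied nodes, so $x$ is a $(k+1)$-flow. The vector $(x-z)^+$ is at most the vector that counts moves of the first kind. Thus $F(x,z)\le c\cdot z+\ell\cdot(x-z)^+$, which is at most the cost of the sequence.

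Conversely, take an optimal integer pair $(x,z)$. By (1), $F$ is nondecreasing in $z$, so we may assume that $z$ is a sum of simple paths $P_1,\dots,P_k$. Since $x-z$ has value 1, there is a simple path $s=q_0,q_1,\dots,t$ that crosses arcs with $x_a>z_a$ forward and arcs with $x_a<z_a$ backward.

We move the small marker along this path, possibly skipping nodes, and move large marker $\nu$ along $P_\nu$. We maintain the following invariant. When the small marker is at $q_e$, no node $q_{e'}$ with $e'>e$ lies on any $P_\nu$ at or before marker $\nu$. The invariant holds initially.

If the next step from $q_e$ is forward, make a move of the first kind. This preserves the invariant. Otherwise $(q_{e+1},q_e)$ is an arc of some $P_\nu$. Let $e'$ be the largest index such that $q_{e'}$ precedes $q_e$ on $P_\nu$. Then $e'>e$, so marker $\nu$ has not yet reached $q_{e'}$. Advance it to $q_{e'}$ and exchange it with the small marker. The exchange costs at most the $c$-length of $P_\nu$ from $q_{e'}$ to $q_e$. The choice of $e'$ preserves the invariant.

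When the small marker reaches $t$, advance the large markers to $t$. The total cost is at most

$$c\cdot z+\ell\cdot(x-z)^+=Z_k+(c-\bar\ell)\cdot(z-x)^+.$$

The last term is zero if $\bar\ell=c$. In general it is at most $\alpha\,c\cdot z\le\alpha Z_k$, by (1) and (3). $\square$

Using either algorithm in the first step of $H_i$, we obtain the following. For $i=0$ that step is a shortest path problem.

**Corollary 3.1.** *Fix $i\ge0$. For all $k\ge\max(i,1)$, the ratio $\rho(k,i)$ can be attained in time $O(m^{2i+1}\log m)$, and the ratio $(1+r/C)\rho(k,i)$ in time $O(m^{i+1}\log m)$.*

As an example, let $k=3$ and let $r/C$ be negligible. The ratios $5/4$, $11/9$, $7/6$ and $1$ are reached with exponents 1, 2, 3 and 4, respectively. Under SETH, beating $11/9$ needs exponent at least 2, and beating $7/6$ needs exponent at least 3.

### 3.3. The exponent of an approximation scheme

**Theorem 3.2.** *Fix $0<\varepsilon\le1/6$ and let $h_\varepsilon=\lfloor(\varepsilon^{-1/2}-1)^2\rfloor$. There is $\alpha_0>0$, depending on $\varepsilon$, for which the following hold.*

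*(a) OFOC has a $(1+\varepsilon)$-approximation algorithm with running time $O(m^{2h_\varepsilon+3}\log m)$.*

*(b) On instances with $r/C\le\alpha_0$, time $O(m^{h_\varepsilon+2}\log m)$ suffices.*

*(c) Under SETH, time $O(m^{h_\varepsilon-\gamma})$ does not suffice for any $\gamma>0$, even on instances with $r/C\le\alpha_0$.*

**Proof.** For $j\ge1$ we have

$$\frac1{\rho(i+j,i)-1}=i+1+j+\frac ij\ \ge\ (\sqrt i+1)^2.\tag{4}$$

Take $i=h_\varepsilon+1$ and put $\varepsilon'=(\sqrt i+1)^{-2}$, so that $\varepsilon'<\varepsilon$. By (4), $\rho(k,i)\le1+\varepsilon'$ for every $k\ge i$. Choose $\alpha_0>0$ with $(1+\alpha_0)(1+\varepsilon')\le1+\varepsilon$. For $k\ge i$, parts (a) and (b) follow from Corollary 3.1. For $k<i$, apply the algorithms of Section 3.2 to the whole instance.

For (c), take $i=h_\varepsilon-1\ge1$ and $j=\lceil\sqrt i\,\rceil$. Then

$$i+1+j+\frac ij<i+2\sqrt i+2\le(\sqrt{h_\varepsilon}+1)^2\le\frac1\varepsilon.$$

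So $1+\varepsilon<\rho(i+j,i)$. Apply Theorem 2.1 with $k=i+j$ and $C\ge1/\alpha_0$. $\square$

## 4. The problem with two facilities

In the two-facility one-commodity (TFOC) problem, arc $a$ offers single units of capacity at price $w_a^1$ and batches of size $C$ at price $w_a^2$. As in [5, Section 4], there are no flow costs.

**Theorem 4.1.** *The results of Sections 2 and 3 hold for TFOC, under the same hypotheses. Moreover, consider the instances with $w_a^2\le(C-r)w_a^1$ on every arc, and fix $1\le i<k$. On these instances the ratio $\rho(k,i)$ is attained in time $O(m^{i+1}\log m)$. Under SETH, no smaller ratio is attained on them in time $O(m^{i+1-\gamma})$ for any $\gamma>0$.*

**Proof.** Define

$$c=\min(w^2,Cw^1),\qquad\ell=\min(c,rw^1),\qquad\bar\ell=\min(c,(C-r)w^1).$$

These vectors satisfy (1). The capacities and the demand are integers, so some optimal flow is integer. For integers $q\ge0$ and $0\le u\le C$, carrying $qC+u$ units on arc $a$ costs $qc_a+\min(c_a,uw_a^1)$. This expression is concave in $u$, so the proof of Lemma 2.1 applies.

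Section 3 uses only Lemma 2.1, the inequalities (1), and an exact algorithm. For TFOC that algorithm is given by [5, Theorem 4.1], with the same running time.

In a gate network, give tolls the prices $w^1=w^2=W$, gates the prices $w^1=w^2=0$, and links the prices $w^1=1$ and $w^2=C-1$. The triple $(c,\ell,\bar\ell)$ is unchanged on tolls and gates. On links it becomes $(C-1,1,C-1)$. Our arguments use only that $\ell=1$ and $c,\bar\ell\ge C-1$ on links, so they remain valid.

Finally, $w^2\le(C-r)w^1$ implies $\bar\ell=c$, and then Proposition 3.1 is exact. The gate networks just described satisfy this condition. $\square$

## 5. Integrality gap of the extended formulations

The formulation EFO of [5] has nonnegative arc variables $y,e,g,h$. It requires that $e-g$ satisfy the conservation equations of a unit flow, that $h+g$ be a $k$-flow, and that $y\ge e+g+h$. It minimizes $w\cdot y+p\cdot(Ch+re+(C-r)g)$.

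Eliminating $y$ from the LP-relaxation leaves the objective $c\cdot h+\ell\cdot e+\bar\ell\cdot g$. The formulation EFT for TFOC has one copy of $e,g,h$ for each facility. Choosing the cheaper copy of each variable leaves the same objective.

Put $x=h+e$ and $z=h+g$. Since $\ell+\bar\ell\ge c$, it is optimal to take $h=\min(x,z)$. In both cases, therefore, the LP value is

$$Z^{LP}=\min\{F(x,z):\ x\text{ is a real }(k+1)\text{-flow and }z\text{ is a real }k\text{-flow}\}.$$

We use the following gate network, with parameters $k,q\ge1$ and $R$. It has $kq$ *lines*, numbered cyclically by $\nu=1,\dots,kq$. Line $\nu$ is the path

$$s,\ u(\nu,1),\ v(\nu,1),\ \dots,\ u(\nu,R),\ v(\nu,R),\ t.$$

The arcs $(u(\nu,\theta),v(\nu,\theta))$ are gates and the other arcs are tolls, so $\Lambda=R+1$. The links are

- $(u(\nu,\theta),v(\nu+1,\theta))$ for $1\le\theta\le R$, if $k$ does not divide $\nu$;
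- $(u(\nu,\theta),v(\nu+1,\theta+1))$ for $0\le\theta\le R$, if $k$ divides $\nu$.

Here $u(\nu,0)=s$ and $v(\nu,R+1)=t$. We take $C>(k+1)W\Lambda+1$.

The graph is acyclic, as one sees by ordering the nodes by $\theta$ and placing the $u$-nodes before the $v$-nodes for each $\theta$. It is also planar. Draw the lines as meridians of a sphere with poles $s$ and $t$. The links between two neighboring meridians preserve order, so they do not cross.

**Proposition 5.1.** *In this network, $Z^{LP}\le k\Lambda(W+1)$. Let $0\le i\le k$ with $i<kq$, and put $\lambda=(kq-i)/(kq-i+q)$. If $\lambda(R-1)\ge2kq$, then*

$$Z_i\ge W\bigl(i\Lambda+\lambda(R-1)-2kq\bigr).$$

**Proof.** Let $z=1/q$ on tolls and gates, and let $x=1/q$ on tolls and links. Let both be zero elsewhere. Every $u$-node is left by exactly one link and every $v$-node is entered by exactly one link. Exactly $q$ links leave $s$. So $z$ is a $k$-flow and $x$ is a $(k+1)$-flow. There are $kqR+q$ links, and hence $F(x,z)=Wk\Lambda+kR+1\le k\Lambda(W+1)$.

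Now let $z$ be an integer $i$-flow. If it uses a link, the bound follows from Lemma 2.2 and the choice of $C$. Otherwise choose a set $U$ of $i$ lines that includes all the lines used by $z$. Put $\mu_\nu=0$ for $\nu\in U$ and $\mu_\nu=1-\lambda$ for the other lines. Define $\varphi(1)=0$ and

$$\varphi(\nu+1)=\begin{cases}\varphi(\nu)+\mu_\nu-\lambda&\text{if }k\text{ divides }\nu,\\\varphi(\nu)+\mu_\nu&\text{otherwise.}\end{cases}$$

The increments around the cycle sum to $(kq-i)(1-\lambda)-q\lambda=0$, so $\varphi$ is well defined. Also $|\varphi(\nu)|\le kq-1$.

Give $v(\nu,\theta)$ the value $\lambda\theta+\varphi(\nu)$, and give $u(\nu,\theta)$ this value plus $\mu_\nu$. Among the arcs not incident with $s$ or $t$, links have rise 0. On line $\nu$, gates have rise $-\mu_\nu$ and tolls have rise $\lambda+\mu_\nu\in[0,1]$. These rises meet the conditions of Lemma 2.2.

Truncate all values to the interval $[\lambda+kq,\ \lambda R-kq]$. Truncation does not reverse the sign of a rise or increase its magnitude, so the conditions still hold. Give $s$ the lower endpoint of the interval and $t$ the upper endpoint. Nodes with $\theta=1$ are at the lower endpoint and nodes with $\theta=R$ are at the upper endpoint. Hence all arcs at $s$ and $t$ have rise 0. Lemmas 2.2 and 2.1, applied with $i$ batches, give the bound. $\square$

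**Theorem 5.1.** *For every $k\ge1$, and for both EFO and EFT, the supremum of $Z_k/Z^{LP}$ is $(k+2)/(k+1)$. It is approached on planar acyclic graphs with $r=1$.*

**Proof.** Let $(x,z)$ be any real pair. By (2), $F(x,z)\ge kL$. By (1), $F(x,z)\ge\ell\cdot x\ge(k+1)Z_0$, since $Z_0$ is the length of a shortest path under $\ell$. Therefore

$$Z_k\le kL+Z_0\le\Bigl(1+\frac1{k+1}\Bigr)Z^{LP}.$$

For the lower bound, apply Proposition 5.1 with $i=k$ and $q\ge2$. As $R$ and $W$ grow, the resulting bound on $Z_k/Z^{LP}$ tends to $1+\lambda/k$. As $q$ grows, $\lambda$ tends to $k/(k+1)$. $\square$

Thus the LP-relaxations, which were integral in all the tests of [5], can be off by a factor arbitrarily close to $3/2$ when $k=1$. In the worst case they guarantee no more than the two-path heuristic does. By [5, Theorems 5.3 and 5.7], the gap of the natural formulations with all cut set inequalities is at least as large.

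**Remark 5.1.** For $q=1$, the pair constructed in Proposition 5.1 is integer, so $Z_k\le k\Lambda(W+1)$. For $i<k$ we have $\lambda=j/(j+1)$ and $L=W\Lambda$. Hence $H_i$ costs at least $W(k\Lambda+\lambda(R-1)-2k)$. Letting $R$ and $W$ grow shows that the worst-case ratio of $H_i$ is exactly $\rho(k,i)$, without any complexity assumption.
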